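\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Uset}{\mathbb{U}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\incl}{\mathrm{incl}}
\newcommand{\excl}{\mathrm{excl}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\head}{\operatorname{head}}
\newcommand{\tail}{\operatorname{tail}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Approximating the recoverable robust shortest path problem in DAGs under a continuous budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recoverable robust shortest path problem in acyclic digraphs under interval uncertainty with a continuous budget. The problem is known to be approximable within the number of arcs $|A|$. We prove that the ratio $|A|^{1-\delta}$ is NP-hard to achieve for every $\delta>0$. For two of the three standard neighborhoods, however, the ratio drops to a constant once the recovery parameter $k$ may be exceeded by an arbitrarily small fixed fraction. For the arc exclusion neighborhood, and for all three neighborhoods in layered digraphs, a strongly polynomial algorithm finds a path whose cost with recovery $(1+\varepsilon)k$ is at most $(1+1/\varepsilon)^2$ times the optimum with recovery $k$. Without extra recovery its ratio is $(k+1)^2$. For the arc symmetric difference neighborhood we obtain the ratios $2^{O(1/\varepsilon)}$ and $O(k^4)$ in polynomial time. For the arc inclusion neighborhood in general acyclic digraphs no such result is possible unless $\mathrm{P}=\mathrm{NP}$.
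\end{abstract}

\section{Introduction}

An instance of the \emph{shortest path problem} consists of a multidigraph $G=(V,A)$ with arc costs and two distinct nodes $s,t\in V$. Unless stated otherwise, $G$ is acyclic. The set of $s$-$t$ paths, assumed nonempty, is denoted by $\Phi$. We identify a path with its set of arcs and with its characteristic vector, and we write $c(Y)=\sum_{e\in Y}c_e$.

In the \emph{recoverable robust} version~\cite{LLMS09,B12}, called \textsc{Rob Rec SP}, a path $X\in\Phi$ is bought at known \emph{first-stage costs} $C_e\ge0$. Then a vector $c$ of second-stage costs is revealed. It belongs to a given \emph{scenario set} $\Uset\subset\Rset^A_+$. Finally, $X$ is replaced with a cheapest path under $c$ from a \emph{neighborhood} $\Phi(X,k)$, where the integer $k\geq 0$ is the \emph{recovery parameter}. Put
\[
R(\Psi)=\max_{c\in\Uset}\min_{Y\in\Psi}c(Y)\quad\text{for }\emptyset\neq\Psi\subseteq\Phi,
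\qquad F_k(X)=C(X)+R(\Phi(X,k)).
\]
The problem is
\begin{equation}
\textsc{Rob Rec SP}:\quad \OPT_k=\min_{X\in\Phi}F_k(X).
\end{equation}
The three standard neighborhoods~\cite{SAO09,NO13} are the \emph{arc inclusion}, \emph{arc exclusion} and \emph{arc symmetric difference} neighborhoods:
\begin{align*}
\Phi^{\incl}(X,k)&=\{Y\in\Phi: |Y\setminus X|\le k\},\\
\Phi^{\excl}(X,k)&=\{Y\in\Phi: |X\setminus Y|\le k\},\\
\Phi^{\sym}(X,k)&=\{Y\in\Phi: |X\triangle Y|\le k\}.
\end{align*}
Our main scenario set is the interval set with a \emph{continuous budget} $\Gamma\geq 0$~\cite{NO13},
\[
\Uset(\Gamma)=\Big\{\hat c+\xi\;:\;0\le \xi\le\Delta,\ \sum_{e\in A}\xi_e\le\Gamma\Big\},
\]
where $\hat c_e\geq 0$ is the nominal cost of the arc $e$ and $\Delta_e\geq 0$ is its largest deviation.

For large $\Gamma$ we get plain interval uncertainty. B\"using~\cite{B12} proved that this case is not approximable in general digraphs. Jackiewicz, Kasperski and Zieli\'nski solved it in polynomial time in acyclic digraphs, first for $\Phi^{\incl}$~\cite{JKZ23} and then for all three neighborhoods~\cite{JKZ24a}. Much less is known when the budget matters. The approximation ratios in~\cite{JKZ24a} depend on the cost data. An exact polynomial algorithm is known for the special case of representatives selection~\cite{JKZ26}. In~\cite{JKZ24b} the problem is shown to be strongly NP-hard in layered digraphs. It is also shown there that in acyclic digraphs it is approximable within $|A|$, but not within $2^{\log^{1-\delta}N}$, where $N$ is the input size, unless NP has quasi-polynomial algorithms. The gap between these bounds is posed there as an open problem.

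We close this gap up to a factor $|A|^{\delta}$ and show how to get around the resulting barrier. For $k'\ge k$, call a path $X$ a \emph{$(k',\rho)$-approximation} if $F_{k'}(X)\le\rho\cdot \OPT_k$. For $k'=k$ this is the usual notion. Let
\[
\rho(k,k')=\Big(\frac{k'+1}{k'+1-k}\Big)^2 .
\]
Our results for $\Uset(\Gamma)$ are as follows.
\begin{itemize}
\item For $\Phi^{\excl}$ in acyclic multidigraphs, and for all three neighborhoods in layered ones, a $(k',\rho(k,k'))$-approximation can be found in strongly polynomial time (Theorem~\ref{talg}, Corollary~\ref{clay}). The ratio is at most
\[
(k+1)^2\ \text{ for }k'=k,\qquad (1+1/\varepsilon)^2\ \text{ for }k'=\lfloor(1+\varepsilon)k\rfloor .
\]
In particular, doubling the recovery parameter gives the ratio $4$, and recovery $O(k/\varepsilon)$ gives the ratio $1+\varepsilon$.
\item For $\Phi^{\sym}$ in acyclic multidigraphs and $0<\varepsilon\le 1$, a $(\lfloor(1+\varepsilon)k\rfloor,2^{O(1/\varepsilon)})$-approximation and a $(k,O(k^4))$-approximation can be found in polynomial time (Corollary~\ref{csym}).
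\item For $k'=k$ and each neighborhood, it is NP-hard to achieve the ratio $|A|^{1-\delta}$ in acyclic digraphs and the ratio $k^{1-\delta}$ in layered ones. For $\Phi^{\incl}$ in acyclic digraphs, the first bound survives even if $k'$ is any fixed power of $k$ (Theorem~\ref{thard}).
\end{itemize}
The algorithms extend, with an extra factor arbitrarily close to $1$, to any fixed number of weighted budgets (Theorem~\ref{tmulti}).

The positive results come from a structural fact that holds for every compact convex scenario set (Theorems~\ref{tplan} and~\ref{tsym}). At the losses stated above, one can decide \emph{where} to recover before the scenario is revealed. Only the routes within the chosen parts of the path need to depend on the scenario. We prove this by rounding a flow along a longest chain of a suitable partial order (Lemma~\ref{lround}). The best such commitment is then found by adapting the reduction to the constrained shortest path problem from~\cite{JKZ23}.

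\section{Recoverable robust shortest paths with fixed windows}

We begin with a well-known reformulation (see, e.g.,~\cite{NO13,JKZ26}). Let $\Uset\subset\Rset_+^A$ be nonempty, compact and convex, and let $h(y)=\max_{c\in\Uset}c^Ty$. The minimax theorem gives
\begin{equation}
R(\Psi)=\min_{y\in\conv\Psi}h(y).
\label{minimax}
\end{equation}
As the costs are nonnegative, $z\le\rho y$ implies $h(z)\le\rho h(y)$.

Since $G$ is acyclic, the unit $u$-$v$ flows are exactly the vectors $(\Pr[e\in Y])_{e\in A}$, where $Y$ is a random $u$-$v$ path. We regard the zero vector as the unit $u$-$u$ flow. We write $Y[u,v]$ for the subpath of $Y$ from $u$ to $v$. Two consequences of acyclicity are used throughout.
\begin{itemize}
\item[(A1)] Any two paths visit their common nodes in the same order.
\item[(A2)] If $v'$ is reachable from $v$ (possibly $v'=v$), then a unit $u$-$v$ flow and a unit $v'$-$w$ flow have disjoint supports.
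\end{itemize}

A \emph{plan} $P=(X,Q)$ consists of a path $X\in\Phi$ and a set $Q\subseteq X$ of \emph{kept} arcs. Deleting $Q$ cuts $X$ into $|Q|+1$ possibly empty subpaths $X[u_i,v_i]$, called \emph{windows}. The plan allows the second-stage paths
\[
\Phi_P=\{Y\in\Phi: Q\subseteq Y\}.
\]
Its \emph{width} is $|X\setminus Q|$ and its \emph{cost} is $C(X)+R(\Phi_P)$. If the width is at most $k'$, then $\Phi_P\subseteq\Phi^{\excl}(X,k')$, so $F_{k'}(X)$ is at most the cost of the plan. By (A1), the best path in $\Phi_P$ for a given scenario is obtained by computing a shortest $u_i$-$v_i$ path for each window.

We first treat the arc exclusion neighborhood and derive the result for layered multidigraphs from it. We then turn to the arc symmetric difference neighborhood.

\subsection{Arc exclusion neighborhood in acyclic multidigraphs}

By (\ref{minimax}), the second stage is described by a flow $y$ that misses at most $k$ arcs of $X$ on average. This flow may be fractional on every arc of $X$. The next lemma makes it integral on all but slightly more than $k$ of them.

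\begin{lemma}
\label{lround}
Let $X\in\Phi$, let $y$ be a unit $s$-$t$ flow, let $\beta\in(0,1)$, and put $\kappa=\sum_{e\in X}(1-y_e)$. There are a set $Q\subseteq X$ and a unit $s$-$t$ flow $z\le y/\beta^2$ such that $z_e=1$ for all $e\in Q$, and either $Q=X$ or $(1-\beta)|X\setminus Q|<\kappa$.
\end{lemma}
\begin{proof}
Write $u\leadsto v$ if there is a unit $u$-$v$ flow bounded by $y/\beta^2$. By (A2), the sum of two such flows, from $u$ to $v$ and from $v$ to $w$, obeys the same bound. Hence $\leadsto$ is transitive.

Let $Y$ be a random $s$-$t$ path with $\Pr[e\in Y]=y_e$. Suppose that an event $\mathcal E$ of probability at least $\beta^2$ forces $Y$ to visit $u$ and then $v$. The numbers $\Pr[e\in Y[u,v]\mid\mathcal E]$ form a unit $u$-$v$ flow and are at most $y_e/\beta^2$. Thus
\begin{equation}
\Pr[Y\text{ visits }u\text{ and then }v]\ge\beta^2\quad\Longrightarrow\quad u\leadsto v .
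\label{cond}
\end{equation}

Let $X^+=\{e\in X:y_e\ge\beta^2\}$. For $e\in X^+$ we have
\[
s\leadsto\tail(e)\leadsto\head(e)\leadsto t,
\]
where the middle flow can be taken to be one unit on $e$. For $e,f\in X^+$ write $e\prec f$ if $\head(e)\leadsto\tail(f)$. This relation is transitive, and it is irreflexive because $G$ is acyclic. So it is a strict partial order. Let $Q$ be a longest chain $e_1\prec\dots\prec e_q$. Add up the flows witnessing
\[
s\leadsto\tail(e_1),\quad \head(e_1)\leadsto\tail(e_2),\quad\dots,\quad\head(e_q)\leadsto t
\]
and one unit on each $e_i$. By (A2), the result is a unit $s$-$t$ flow $z\le y/\beta^2$ equal to $1$ on $Q$. If $X^+=\emptyset$, take $Q=\emptyset$ and $z=y$.

It remains to bound $|X\setminus Q|$. We claim that every antichain $S\subseteq X^+$ with $r\geq 1$ arcs satisfies
\begin{equation}
\sum_{e\in S}(1-y_e)\ge(1-\beta)(r-1),
\label{anti}
\end{equation}
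with strict inequality if $r\ge2$. This is clear for $r=1$, so let $r\ge2$. By (A1) and (\ref{cond}), $\Pr[e,f\in Y]<\beta^2$ for any two distinct arcs $e,f\in S$. Let $Z=|Y\cap S|$ and $\mu=\mathbb E Z=\sum_{e\in S}y_e$. Then
\[
\mu(\mu-1)\le\mathbb E[Z(Z-1)]<r(r-1)\beta^2 .
\]
If $\mu\ge1+(r-1)\beta$, then $\mu\ge r\beta$ and $\mu-1\ge(r-1)\beta$, which contradicts this inequality. Hence $r-\mu>(1-\beta)(r-1)$, as claimed.

By Mirsky's theorem~\cite{M71}, a finite partially ordered set whose longest chain has $q$ elements can be partitioned into $q$ antichains. We sum (\ref{anti}) over such a partition of $X^+$. We also use $1-y_e>1-\beta$ for $e\in X\setminus X^+$. This gives
\[
\kappa\ge(1-\beta)(|X^+|-q)+(1-\beta)|X\setminus X^+|=(1-\beta)|X\setminus Q| .
\]
If $Q\ne X$, then $X^+\ne X$ or some antichain has at least two arcs, so the inequality is strict.
\end{proof}

\begin{theorem}
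\label{tplan}
Let $G$ be acyclic, let $\Uset\subset\Rset^A_+$ be compact and convex, and let $0\le k\le k'$ be integers. For every $X\in\Phi$ there is a plan $P=(X,Q)$ of width at most $k'$ such that
\[
R(\Phi_P)\le\min\{\rho(k,k'),|A|\}\cdot R(\Phi^{\excl}(X,k)).
\]
\end{theorem}
\begin{proof}
For $k=0$ take $Q=X$. Let $k\geq 1$, and let $y\in\conv\Phi^{\excl}(X,k)$ attain the minimum in (\ref{minimax}). Then $\kappa=\sum_{e\in X}(1-y_e)\le k$. Apply Lemma~\ref{lround} with $\beta=1-k/(k'+1)$. We get $|X\setminus Q|<k'+1$, so the width is at most $k'$. Every path in a decomposition of $z$ contains $Q$, so $z\in\conv\Phi_P$. Therefore
\[
R(\Phi_P)\le h(z)\le h(y)/\beta^2=\rho(k,k')\,h(y).
\]

For the other bound, observe that the unit flows lie in a hyperplane of $\Rset^A$. By Carath\'eodory's theorem, $y$ is a convex combination of at most $|A|$ paths from $\Phi^{\excl}(X,k)$. One of these paths, $Y$, satisfies $Y\le|A|y$. The plan $(X,X\cap Y)$ has width at most $k$ and allows $Y$.
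\end{proof}

We now show that under $\Uset(\Gamma)$ a cheapest plan can be found exactly. As in~\cite{JKZ23}, we use the constrained shortest path problem (\textsc{CSP}). In this problem each arc has a cost and a nonnegative integer transition time, and a cheapest $s$-$t$ path of total time at most $T$ is sought. In an acyclic multidigraph with $m$ arcs it is solvable by dynamic programming in $O(m(T+1))$ time~\cite{H92}.

Following~\cite{BS03}, we dualize the budget constraint. Put
\[
f_e^\theta(x)=\hat c_ex+\Delta_e\max\{0,x-\theta\}.
\]
For a unit flow $z$, linear programming duality gives
\begin{equation}
h(z)=\min_{0\le\theta\le1}\Big(\Gamma\theta+\sum_{e\in A}f^\theta_e(z_e)\Big).
\label{dual}
\end{equation}
Values $\theta>1$ can be left out because $z_e\le1$. Let $\Theta=\{0\}\cup\{1/j: j=1,\dots,|A|\}$. Dual values of the form $1/j$ also appear in~\cite{JKZ26}.

\begin{lemma}
\label{ltheta}
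Under $\Uset(\Gamma)$, every plan $P$ satisfies
\[
R(\Phi_P)=\min_{\theta\in\Theta}\ \min_{z\in\conv\Phi_P}\Big(\Gamma\theta+\sum_{e\in A}f^\theta_e(z_e)\Big).
\]
\end{lemma}
\begin{proof}
By (\ref{minimax}) and (\ref{dual}), the formula holds with $[0,1]$ in place of $\Theta$. Let $G_P$ be the union of the paths in $\Phi_P$. It is a series composition of the kept arcs and one subgraph per window, so its $s$-$t$ paths are exactly those in $\Phi_P$. Replace each arc $e$ of $G_P$ with a \emph{cheap} copy, of capacity $1$ and cost $\hat c_e$, and an uncapacitated copy of cost $\hat c_e+\Delta_e$. Let $g(\varphi)$ be the minimum cost of an $s$-$t$ flow of value $\varphi$ in this network.

For $\theta=1/\varphi$, scaling the flow by $\varphi$ shows that the inner minimum equals $(\Gamma+g(\varphi))/\varphi$. For $\theta=0$ it equals the cost $\overline D$ of a shortest $s$-$t$ path in $G_P$ under $\hat c+\Delta$.

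The capacities are integral, so $g$ is affine between consecutive integers. Let $j>|A|$ be an integer. An integral optimal flow of value $j$ decomposes into $j$ paths, one of which uses no cheap copy. Deleting it shows that $g(j-1)\le g(j)-\overline D$. The reverse inequality is obvious. So $g$ is affine with slope $\overline D$ on $[|A|,\infty)$.

Consequently, $(\Gamma+g(\varphi))/\varphi$ is monotone on each interval $[j,j+1]$, $j\geq 1$. It is also monotone on $[|A|,\infty)$, where it tends to $\overline D$. Hence the minimum over $\theta\in[0,1]$ is attained in $\Theta$.
\end{proof}

For distinct nodes $u,v$ we define two quantities, which are infinite if no suitable path exists. The first, $C^l(u,v)$, is the least first-stage cost of a $u$-$v$ path with at most $l$ arcs. The second is
\[
W^\theta(u,v)=\min\Big\{\sum_{e\in A}f_e^\theta(z_e): z\text{ is a unit }u\text{-}v\text{ flow}\Big\}.
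\]
They are used in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\begin{small}
Compute $C^l(u,v)$ and $W^\theta(u,v)$ for all $u\neq v$, $l=1,\dots,k'$ and $\theta\in\Theta$\;
\ForEach{$\theta\in\Theta$}{
Let $G^\theta$ have the node set $V$ and no arcs\;
For each $e\in A$, add a \emph{kept arc} $e$ with cost $C_e+f^\theta_e(1)$ and time $0$\;
For each $u\neq v$ and $l\leq k'$ with $C^l(u,v)<\infty$, add a \emph{window arc} $(u,v)$ with cost $C^l(u,v)+W^\theta(u,v)$ and time $l$\;
Solve \textsc{CSP} in $G^\theta$ with $T=k'$, and let $\pi^\theta$ be an optimal path\;
}
Choose $\theta\in\Theta$ minimizing $\Gamma\theta$ plus the cost of $\pi^\theta$\;
Let $Q$ be the set of kept arcs of $\pi^\theta$\;
Form $X$ from $\pi^\theta$ by replacing each window arc with a path attaining its $C^l(u,v)$\;
\Return{$(X,Q)$}
\caption{A cheapest plan of width at most $k'$ under $\Uset(\Gamma)$}
\label{alg}
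\end{small}
\end{algorithm}

\begin{theorem}
\label{talg}
For \textsc{Rob Rec SP} with $\Phi^{\excl}$ under $\Uset(\Gamma)$ in an acyclic multidigraph, and for any integer $k'\geq k$, a $(k',\min\{\rho(k,k'),|A|\})$-approximation can be found in
\[
O\big(|V|^2|A|\,(|A|+|V|\log|V|+k'^2)\big)
\]
time, where $k'$ may be replaced with $\min\{k',|V|\}$.
\end{theorem}
\begin{proof}
No plan has width above $|V|$, so Algorithm~\ref{alg} can be run with $\min\{k',|V|\}$ in place of $k'$. We show that it returns a cheapest plan of width at most $k'$.

Let $P$ be any such plan, and let $\theta$ and $z$ attain the minimum in Lemma~\ref{ltheta}. The flow $z$ consists of one unit on each kept arc and a unit $u_i$-$v_i$ flow for each window. These parts have disjoint supports by (A2). The kept arcs and the nonempty windows of $P$ therefore define an $s$-$t$ path in $G^\theta$ whose time is the width of $P$. The cost of this path plus $\Gamma\theta$ is at most the cost of $P$.

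Conversely, let $\pi$ be an $s$-$t$ path in $G^\theta$ of time at most $k'$, and form $P=(X,Q)$ from $\pi$ as in the algorithm. Since $G$ is acyclic, $X$ is a path, and $|X\setminus Q|\le k'$. Add up one unit on each kept arc and the flows attaining $W^\theta(u,v)$ for the window arcs. This gives $z\in\conv\Phi_P$. By (A2), the cost of $\pi$ equals $C(X)+\sum_ef^\theta_e(z_e)$. By (\ref{minimax}) and (\ref{dual}), the cost of $P$ is at most the cost of $\pi$ plus $\Gamma\theta$.

Thus the returned plan $(X,Q)$ is a cheapest one. Apply Theorem~\ref{tplan} to an optimal path $X^*$ for the parameter $k$. We obtain
\[
F_{k'}(X)\le C(X^*)+\min\{\rho(k,k'),|A|\}\cdot R(\Phi^{\excl}(X^*,k)),
\]
which implies the stated ratio.

Let us estimate the running time. All values $C^l(u,v)$ are found in $O(|V||A|k')$ time by dynamic programming. For fixed $u$ and $v$, the number $jW^{1/j}(u,v)$ is the minimum cost of a $u$-$v$ flow of value $j$ in $G$, with the arcs doubled as in Lemma~\ref{ltheta}. The successive shortest path algorithm~\cite{AMO93} yields these numbers for all $j\le|A|$ in $O(|A|(|A|+|V|\log|V|))$ time. The value $W^0(u,v)$ is a shortest path cost. Finally, we solve $|A|+1$ instances of \textsc{CSP}, each in an acyclic multidigraph with $O(|A|+|V|^2k')$ arcs. Summing up gives the bound.
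\end{proof}

The quadratic loss in Theorem~\ref{tplan} cannot be avoided. Fix positive integers $w$ and $D$. Let $X^\circ$ be an $s$-$t$ path made of \emph{blocks} $B_1,\dots,B_{2w}$ of $D$ arcs each, separated and surrounded by $2w+1$ \emph{links}. For all $i\le w<j$, add \emph{side arcs} from $s$ to the start of $B_i$, from the end of $B_i$ to the start of $B_j$, and from the end of $B_j$ to $t$. Side arcs have $C_e=1$, links have $\hat c_e=1$, and the $w^2$ side arcs between blocks have $\Delta_e=1$. All other data are $0$. Let $\Gamma=1$ and $k=|X^\circ|-2D$.

There are $w^2$ paths without links. They all lie in $\Phi^{\excl}(X^\circ,k)$, and each has its own uncertain arc. Hence $\OPT_k\le1/w^2$. Now consider a plan $(X,Q)$ of width less than $k+D$. If $X\neq X^\circ$, it costs at least $1$. Otherwise $|Q|>D$, so $Q$ contains a link or meets two blocks. Then at most one path without links is allowed, and the cost is again at least $1$. For $D=1$ the loss is at least $w^2=(k+1)^2/16$. For $D=2w+1$ and $\varepsilon=1/(2w)$, it is at least $1/(4\varepsilon^2)$ for all plans of width at most $(1+\varepsilon)k$.

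Convexity is needed as well. Take a series of pairs of parallel arcs with $C_e=0$, and let the scenarios be the unit vectors of $\Rset^A$. Then $\OPT_1=0$, but every plan with a kept arc costs $1$. In particular, Theorem~\ref{tplan} does not extend to the discrete budget.

\subsection{Layered multidigraph}

A multidigraph is \emph{layered} if its nodes are partitioned into a sequence of layers and every arc goes from some layer to the next one. In this class the inclusion neighborhood studied in~\cite{JKZ23} is covered as well.

\begin{corollary}
\label{clay}
For \textsc{Rob Rec SP} under $\Uset(\Gamma)$ in a layered multidigraph, with any of the three neighborhoods and any integer $k'\geq k$, a $(k',\rho(k,k'))$-approximation can be found in strongly polynomial time.
\end{corollary}
\begin{proof}
All $s$-$t$ paths have the same number of arcs. Hence $\Phi^{\incl}(X,k)=\Phi^{\excl}(X,k)$ and $\Phi^{\sym}(X,k)=\Phi^{\excl}(X,\lfloor k/2\rfloor)$. Apply Theorem~\ref{talg}. For $\Phi^{\sym}$, note that $\lfloor k/2\rfloor/(\lfloor k'/2\rfloor+1)\le k/(k'+1)$, so $\rho(\lfloor k/2\rfloor,\lfloor k'/2\rfloor)\le\rho(k,k')$.
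\end{proof}

\subsection{Arc symmetric difference neighborhood and several budgets}

For $\Phi^{\sym}$ we must also count the arcs used inside the windows. A \emph{bounded plan} $P=(X,Q,b)$ assigns a limit $b_i\geq 0$ to each window $X[u_i,v_i]$. It allows the paths
\[
\Phi_P=\{Y\in\Phi: Q\subseteq Y\text{ and }|Y[u_i,v_i]|\le b_i\text{ for all }i\},
\]
and we require $\Phi_P\neq\emptyset$. Its width is $|X\setminus Q|+\sum_ib_i$, and its cost is again $C(X)+R(\Phi_P)$. If the width is at most $k'$, then $\Phi_P\subseteq\Phi^{\sym}(X,k')$.

Lemma~\ref{lround} splices parts of different paths, and the spliced paths can be long. We therefore first pass to a flow in which \emph{every} path of the support is short. The tool is the static flow problem that Ford and Fulkerson used for maximal dynamic flows~\cite{FF58}.

\begin{lemma}
\label{ltrim}
Let $y$ be a unit $s$-$t$ flow, let $\lambda(z)=\lambda_0+\sum_{e\in A}\lambda_ez_e$ be an affine function, and let $\gamma>0$. There is a unit $s$-$t$ flow $y'$ such that
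\[
\lambda(y')\le\lambda(y),\qquad y'\le\Big(1+\frac{\lambda(y)-\lambda(y')}{\gamma}\Big)y,
\]
and $\lambda(Y)\le\lambda(y)+\gamma$ for every $s$-$t$ path $Y$ contained in the support of $y'$.
\end{lemma}
\begin{proof}
Let $T=\lambda(y)+\gamma$. Among all $s$-$t$ flows $x\le y$, of any value $|x|$, choose one that maximizes
\[
\psi(x)=(T-\lambda_0)|x|-\sum_{e\in A}\lambda_ex_e .
\]
Since $\psi(x)\geq\psi(y)=\gamma>0$, we have $0<|x|\le1$. Put $y'=x/|x|$. Then $|x|(T-\lambda(y'))=\psi(x)\ge\gamma$, so
\[
1\le\frac1{|x|}\le 1+\frac{\lambda(y)-\lambda(y')}{\gamma}.
\]
This proves the first two claims. If a path $Y$ in the support had $\lambda(Y)>T$, then removing a little flow along $Y$ would increase $\psi$.
\end{proof}

\begin{theorem}
\label{tsym}
Let $G$ be acyclic, let $\Uset\subset\Rset^A_+$ be compact and convex, and let $k\ge1$ and $0<\varepsilon\le1$. For every $X\in\Phi$ there are bounded plans $P_1$ and $P_2$ with first-stage path $X$ such that
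\begin{itemize}
\item[(i)] $P_1$ has width at most $(1+\varepsilon)k$ and $R(\Phi_{P_1})\le 2^{O(1/\varepsilon)}R(\Phi^{\sym}(X,k))$;
\item[(ii)] $P_2$ has width at most $k$ and $R(\Phi_{P_2})\le 2k^4R(\Phi^{\sym}(X,k))$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $y\in\conv\Phi^{\sym}(X,k)$ attain the minimum in (\ref{minimax}). In both cases it suffices to find a plan $P$ of the required width and a flow $z\in\conv\Phi_P$ bounded by the stated multiple of $y$.

(i) Let $\delta=\varepsilon/7$ and $K=(1+\delta)k$. For a unit $s$-$t$ flow $x$ put
\[
\ell(x)=\sum_{e\in A}x_e,\qquad \kappa(x)=\sum_{e\in X}(1-x_e),\qquad \lambda(x)=\ell(x)-|X|+2\kappa(x).
\]
For a path $Y$ these values are $|Y|$, $|X\setminus Y|$ and $|X\triangle Y|$, respectively. Apply Lemma~\ref{ltrim} to $y$ and $\lambda$ with $\gamma=\delta k$. Since $\lambda(y)\le k$ and $\lambda$ is nonnegative on unit flows, we get a flow $y^0\le(1+1/\delta)y$ such that every $s$-$t$ path in its support has $|X\triangle Y|\le K$. Hence every unit $s$-$t$ flow $x$ within this support satisfies
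\begin{equation}
\kappa(x)\le\lambda(x)\le K,\qquad \big|\ell(x)-|X|\big|\le K .
\label{supp}
\end{equation}

For $i=0,1,\dots$, obtain $y^{i+1}$ by applying Lemma~\ref{ltrim} to $y^i$ and $\ell$ with $\gamma=\delta k$. Let $d_i=\ell(y^i)-\ell(y^{i+1})\ge0$. The supports are nested, so (\ref{supp}) gives $\sum_id_i\le2K$. Hence $d_i\le\delta k$ for some $i$. Fix such an $i$ and put $y'=y^{i+1}$. Then
\[
y'\le\prod_{j\le i}\Big(1+\frac{d_j}{\delta k}\Big)\,y^0\le\exp\Big(\frac{2K}{\delta k}\Big)y^0=\exp(2+2/\delta)\,y^0 .
\]
Moreover, every $s$-$t$ path in the support of $y'$ has at most $\ell(y^i)+\delta k\le\ell(y')+2\delta k$ arcs.

Now apply Lemma~\ref{lround} to $y'$ with $\beta=\delta/(1+\delta)$. We get $Q$ and $z$ with $|X\setminus Q|\le(1+\delta)\kappa(y')$ and
\[
z\le(1+1/\delta)^2y'\le(1+1/\delta)^3\exp(2+2/\delta)\,y=2^{O(1/\varepsilon)}y .
\]
For each window, let $b_j$ be the largest number of arcs of a $u_j$-$v_j$ path in the support of $z$. Then $z\in\conv\Phi_{P_1}$ for $P_1=(X,Q,b)$. Joining these longest paths by the arcs of $Q$ gives an $s$-$t$ path $Y^\circ$ in the support of $y'$ with $|Y^\circ|=|Q|+\sum_jb_j$. By (\ref{supp}), the width of $P_1$ is
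\begin{align*}
2|X\setminus Q|+|Y^\circ|-|X|&\le2(1+\delta)\kappa(y')+\ell(y')+2\delta k-|X|\\
&=\lambda(y')+2\delta\kappa(y')+2\delta k\\
&\le(1+2\delta)K+2\delta k\le(1+7\delta)k .
\end{align*}

(ii) Let $Y$ be a random path from $\Phi^{\sym}(X,k)$ with $\Pr[e\in Y]=y_e$. Cut $Y$ into \emph{pieces} at the nodes it shares with $X$. A piece is either an arc of $X$ or a \emph{detour}, which contains no arc of $X$. A piece from $u$ to $v$ with $p$ arcs outside $X$ has \emph{type} $(u,v,p)$. For a detour we have $|X[u,v]|+p\le k$.

Call $e\in X$ \emph{light} if $y_e<1/2$. There are fewer than $2k$ light arcs, since $\kappa(y)\le k$. Call a piece and its type \emph{critical} if $X[u,v]$ contains a light arc. A fixed light arc accounts for at most
\[
1+\sum_{a=1}^{k-1}a(k-a)\le k^3
\]
possible types, where $a$ stands for $|X[u,v]|$. So fewer than $2k^4$ critical types can occur. By the union bound, there is an outcome $Y^\circ$ of $Y$ such that the type of each critical piece of $Y^\circ$ occurs in $Y$ with probability at least $1/(2k^4)$.

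Let $Y^1$ arise from $X$ by taking only the critical detours of $Y^\circ$. Put $Q=X\cap Y^1$ and $b_i=|Y^1[u_i,v_i]|$. The resulting plan $P_2$ has width $|X\triangle Y^1|\le|X\triangle Y^\circ|\le k$. To define $z$, send one unit along each arc of $Q$. Replace each detour of $Y^1$ with the average piece of the same type, conditioned on $Y$ having such a piece. Then $z\in\conv\Phi_{P_2}$.

Each conditional flow is at most $2k^4y$, and by (A2) the parts of $z$ have disjoint supports. An arc $e\in Q$ is either not light or a critical piece of $Y^\circ$. In both cases $1\le2k^4y_e$. Hence $z\le2k^4y$.
\end{proof}

It remains to compute bounded plans. We do it for the more general scenario sets
\begin{equation}
\Uset=\{\hat c+\xi:0\le\xi\le\Delta,\ M\xi\le\boldsymbol\Gamma\},
\label{multi}
\end{equation}
where $M$ is a nonnegative rational matrix with $d$ rows and $\boldsymbol\Gamma$ is a nonnegative rational vector. For $d=1$ they include $\Uset(\Gamma)$ and the polytope of Bertsimas and Sim~\cite{BS03}, defined by $\sum_e\xi_e/\Delta_e\le\Gamma$. Enumerating dual vectors for such sets is a known technique in single-stage robust optimization~\cite{P18}.

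\begin{theorem}
\label{tmulti}
Let $d$ be fixed, let $G$ be acyclic, let $\Uset$ be given by (\ref{multi}), and let $0<\eta\le1$ be rational. A plan of width at most $k'$ whose cost is within a factor $1+\eta$ of the minimum can be found in time polynomial in the input size and $1/\eta$. The same holds for bounded plans. In particular, the ratios in Theorem~\ref{talg} and Corollary~\ref{clay} can be achieved for (\ref{multi}) up to the factor $1+\eta$.
\end{theorem}
\begin{proof}
We may assume that $k'\le2|V|$. For $\theta\in\Rset^d_+$, redefine
\[
f_e^\theta(x)=\hat c_ex+\Delta_e\max\{0,x-(M^T\theta)_e\}.
\]
By duality, $h(z)=\min_{\theta\ge0}\big(\boldsymbol\Gamma^T\theta+\sum_ef_e^\theta(z_e)\big)$.

The convex hull of the $u$-$v$ paths with at most $b$ arcs is a projection of a flow polytope. The underlying network has the nodes $(w,j)$, where $w\in V$ and $j\leq b$ counts the arcs used. So for a fixed plan $P$ of either kind, minimizing over $\theta$ and $z\in\conv\Phi_P$ is a linear program of polynomial size. It has an optimal solution in which each $\theta_i$ is $0$ or lies in $[2^{-p},2^p]$, where $p$ is polynomial in the input size and does not depend on $P$.

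Round each nonzero $\theta_i$ up to an integer power of $1+\eta$. This does not increase any $f_e^\theta$, and it multiplies $\boldsymbol\Gamma^T\theta$ by at most $1+\eta$. Let $\Theta$ be the set of the $O((p/\eta)^d)$ vectors that can arise in this way.

Run Algorithm~\ref{alg} with this set $\Theta$ and with $\boldsymbol\Gamma^T\theta$ in place of $\Gamma\theta$, computing $W^\theta$ by linear programming. For bounded plans, create one window arc for each $u$, $v$, $l$ and $b$ with $l+b\le k'$. Its time is $l+b$, and its flow is restricted to the convex hull of the $u$-$v$ paths with at most $b$ arcs. Consecutive window arcs form a single window, whose limit is the sum of their limits. The correspondence between plans and paths in $G^\theta$ from the proof of Theorem~\ref{talg} is unchanged, and it gives the claim.
\end{proof}

Theorem~\ref{tsym}, applied to an optimal first-stage path, and Theorem~\ref{tmulti} with $\eta=1$ yield the following result.

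\begin{corollary}
\label{csym}
Consider \textsc{Rob Rec SP} with $\Phi^{\sym}$ and $k\geq 1$ in an acyclic multidigraph, under $\Uset(\Gamma)$ or under (\ref{multi}) with fixed $d$. For every $0<\varepsilon\le1$, a $(\lfloor(1+\varepsilon)k\rfloor,2^{O(1/\varepsilon)})$-approximation and a $(k,4k^4)$-approximation can be found in polynomial time.
\end{corollary}

\section{Hardness of approximation}

We now show that a constant ratio requires extra recovery, and that extra recovery does not help for $\Phi^{\incl}$ in general acyclic digraphs. We use the theorem of Zuckerman~\cite{Z07}, which derandomizes a result of H{\aa}stad: for every $\delta>0$, it is NP-hard to approximate a maximum independent set in an $N$-vertex graph within $N^{1-\delta}$. The layout of our network, with two tracks per variable and a gadget for each tuple, follows the reduction from \textsc{Max 3-Sat} in~\cite{JKZ24b}. The gain comes from starting with independent sets, for which the gap of the product is almost as large as the whole network.

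\begin{theorem}
\label{thard}
Fix $\delta\in(0,1)$ and an integer $\sigma\ge1$. Consider \textsc{Rob Rec SP} under $\Uset(\Gamma)$ with $\Gamma=1$ and $C_e,\hat c_e,\Delta_e\in\{0,1\}$, where $k\geq 1$ is a part of the input. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm finds
\begin{itemize}
\item[(a)] a $(k,|A|^{1-\delta})$-approximation in acyclic digraphs, for any of the three neighborhoods;
\item[(b)] a $(k,k^{1-\delta})$-approximation in layered digraphs, for any of the three neighborhoods;
\item[(c)] a $(k^\sigma,|A|^{1-\delta})$-approximation in acyclic digraphs for $\Phi^{\incl}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $H$ be a graph on $[N]=\{1,\dots,N\}$ with independence number $\alpha$. Fix an integer $r$ such that
\[
\Big(1+\frac{1+\sigma}{r}\Big)(1-\delta)\le1-\frac\delta2 .
\]
For $x\in\{0,1\}^N$, let $I(x)$ be the set of vertices $i$ such that $x_i=1$ and $x_j=0$ for all neighbors $j$ of $i$. This set is independent, and every independent set is of this form. A tuple $\tau\in[N]^r$ \emph{forbids} the value $0$ at its entries, and it forbids the value $1$ at their neighbors. All other values are \emph{allowed}. Thus $\tau$ allows $x_i$ at $i$ for every $i\in[N]$ if and only if $\tau\in I(x)^r$.

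We build $G$ as follows. Take nodes $s,v_0,\dots,v_N,t$ and two \emph{links} $(s,v_0)$ and $(v_N,t)$. For each $i\in[N]$ and $b\in\{0,1\}$, join $v_{i-1}$ to $v_i$ by a new path with $2N^r+1$ arcs, called the \emph{track} $(i,b)$. Its odd-numbered arcs are links. Its even-numbered arcs are \emph{contacts} $e(i,b,\tau)$, one for each $\tau\in[N]^r$. For each $\tau$, add nodes $w_{\tau,0},\dots,w_{\tau,N}$ and the following \emph{side arcs}:
\begin{itemize}
\item the \emph{entry arc} $(s,w_{\tau,0})$ and the arc $(w_{\tau,N},t)$;
\item the arcs $(w_{\tau,i-1},\tail(e(i,b,\tau)))$ and $(\head(e(i,b,\tau)),w_{\tau,i})$, whenever $\tau$ allows $b$ at $i$.
\end{itemize}
Side arcs have $C_e=1$, links have $\hat c_e=1$, and entry arcs have $\Delta_e=1$. All other data are $0$.

Give every node that lies on a link a \emph{height}, equal to its distance from $s$ along links and contacts. Give $w_{\tau,i}$ the height of $v_i$. Every arc increases the height, so $G$ is acyclic. It has $O(N^{r+1})$ arcs.

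A first-stage path that uses a side arc costs at least $1$. The remaining $s$-$t$ paths are the paths $X_x$, $x\in\{0,1\}^N$, where $X_x$ follows the tracks $(i,x_i)$. Each of them has $L=N(2N^r+1)+2$ arcs.

A second-stage path that uses a link costs at least $1$. An $s$-$t$ path without links starts with the entry arc of some tuple $\tau$. It then visits $w_{\tau,0},\dots,w_{\tau,N}$ through one contact $e(i,b_i,\tau)$ for each $i$, where $b_i$ is allowed by $\tau$. Such a path has $2N+2$ side arcs and $N$ contacts, and its cost is the cost of its entry arc. It shares with $X_x$ exactly the contacts with $b_i=x_i$.

In each of the three cases we arrange that the following property holds, both for the parameter $k$ and for the parameter $k'$ granted to the algorithm.
\begin{itemize}
\item[$(*)$] A path without links is in the neighborhood of $X_x$ if and only if $b_i=x_i$ for all $i$.
\end{itemize}
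In case (a), take $k=2N+2$ for $\Phi^{\incl}$, $k=L-N$ for $\Phi^{\excl}$, and $k=L+N+2$ for $\Phi^{\sym}$.

In case (b), subdivide the side arcs so that every arc increases the height by exactly $1$. The new arcs are side arcs, and the entry arcs are not subdivided. The digraph becomes layered and all $s$-$t$ paths have $L$ arcs. Take $k=L-N$ for $\Phi^{\incl}$ and $\Phi^{\excl}$, and $k=2(L-N)$ for $\Phi^{\sym}$. Then $k=O(N^{r+1})$.

In case (c), take $k=2N+2$ and replace each contact with a path of $k^\sigma$ arcs with zero data. A single index with $b_i\ne x_i$ then gives more than $k^\sigma$ arcs outside $X_x$. Here $|A|=O(N^{r+1+\sigma})$.

By $(*)$, the neighborhood of $X_x$ contains exactly $|I(x)|^r$ paths without links, and their entry arcs are distinct. If $I(x)=\emptyset$, then $F_{k'}(X_x)\ge1$. Otherwise a worst scenario spreads the budget evenly over these entry arcs, and
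\[
F_k(X_x)=F_{k'}(X_x)=|I(x)|^{-r}.
\]
In particular, $\OPT_k\le\alpha^{-r}$.

Suppose that an algorithm returns a path $X$ with $F_{k'}(X)\le\rho\cdot\OPT_k$. Let $I=I(x)$ if $X=X_x$ and $I(x)\ne\emptyset$. Otherwise let $I$ consist of a single vertex. Then
\[
|I|^{-r}\le F_{k'}(X)\le\rho\,\alpha^{-r},
\]
so $|I|\ge\alpha/\rho^{1/r}$. In all three cases $\rho=O(N^{(r+1+\sigma)(1-\delta)})$. By the choice of $r$, this gives $\rho^{1/r}=O(N^{1-\delta/2})$. The construction takes polynomial time, so Zuckerman's theorem implies $\mathrm P=\mathrm{NP}$.
\end{proof}

Part (a) matches the $|A|$-approximation of~\cite{JKZ24b} up to the factor $|A|^\delta$. Part (b) shows that the ratio $(k+1)^2$ cannot be replaced with $k^{1-\delta}$. Taking $\varepsilon=1/(2k)$, it also shows that $(1+1/\varepsilon)^2$ cannot be replaced with $O(\varepsilon^{-(1-\delta)})$ when $\varepsilon$ is a part of the input. We have not determined the best exponent between $1$ and $2$. We also leave open whether the dependence on $1/\varepsilon$ for $\Phi^{\sym}$ can be made polynomial, and whether the factor $1+\varepsilon$ can be achieved in the cost and in the recovery parameter simultaneously. By the example following Theorem~\ref{talg}, the last goal cannot be reached by bounding the cost of a single plan.

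\end{document}
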